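# Which Symmetric Statistics Have Pan-Private Streaming Algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dwork, Naor, Pitassi, Rothblum and Yekhanin separated streaming under continual intrusion from private sketching, and asked whether the two are equivalent for symmetric functions. We show that they are exponentially far apart, and we characterize both. In our setting each participant contributes one record from a universe $X$, in adversarial order. The statistic is a total function of the distribution of the records, and accuracy must also hold when the records are sampled independently. Such a statistic can be estimated to every accuracy $\alpha$ from $\mathrm{poly}(\log|X|,1/\alpha)$ records exactly when it is approximately determined by linear queries that, under every distribution, have narrow brackets of small norm. The condition is the same for one intrusion and for continual intrusions. Exchanging two quantifiers gives the condition for sketching. For a polynomial statistic of constant degree, we determine the optimal error under continual intrusions up to a factor $O(\sqrt{\log|X|})$. We count records only, and do not bound time or space.

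**Keywords:** Differential Privacy, Pan-Privacy, Symmetric Functions, Adversarial Order

## 1 Introduction

A curator who reads records one at a time can let the early records decide what it extracts from the later ones, even while an intruder watches its memory. Participants who each publish a randomized *sketch* of their own record have no such opportunity. Dwork et al. [1, Section 7] separated these two models. Their example depends on order: a key arrives first, and tells the curator which parity to take of each later record. They asked whether the models are equivalent for symmetric functions.

The issue is whether adaptivity is of any use to a curator who does not control who arrives first. With identically distributed records, the first few are representative of the rest. In an adversarial stream the key may come last, after the records it should have unlocked are gone.

We show that adversarial order imposes a linear structure. Whatever a streaming algorithm does internally, the symmetric statistics it can compute are functions of linear queries that it could have estimated instead. Adaptivity can still help exponentially in estimating those queries.

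**Results.** Each participant contributes one record, as in [1, Section 7]. A *statistic* is any function $F$ from the distributions on $X$ to a metric space. An adversary chooses distributions $D_1,\dots,D_n$, record $t$ is drawn from $D_t$, and the goal is to estimate $F$ of their average. Point masses give the usual worst-case streams.

- **Characterization.** We define a cost $\kappa_F(\alpha)$ that makes no reference to algorithms or privacy. It measures how well linear queries that determine $F$ can be bracketed by functions of small norm. The following are equivalent (Corollary 4.4):
  - $F$ can be estimated to every accuracy $\alpha$ from polynomially many records against one intrusion;
  - the same holds against continual intrusions;
  - $\kappa_F$ is polynomially bounded.

  For streaming the brackets may depend on the distribution, and for sketching they may not. The main step is a linearization theorem (Theorem 4.3), which assumes no smoothness or convexity of $F$.
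- **Nearly exact error for polynomials.** If $F$ is a polynomial of constant degree, the same brackets give its optimal error under continual intrusions, at every stream length, up to a factor $O(\sqrt{\log|X|})$ (Theorem 4.5). This covers pairwise statistics such as Kendall's tau.
- **The question of [1].** For labelled points in an $M\times M$ grid, the error of the best linear classifier can be estimated to constant accuracy from $O(\log M)$ records, in any order, under continual intrusions. Sketches need $\Omega(\sqrt M)$ records (Theorem 5.1). In the other direction, a cubic polynomial shows that adversarial order can cost exponentially more than identically distributed records (Theorem 5.2).

The general characterization loses polynomial factors and needs algorithms at all accuracies. It does not cover promise problems, or the user-level setting of [1] in which a participant has many records.

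### 1.1 Related Work

Pure pan-privacy against multiple intrusions is equivalent to sequentially interactive local privacy [2], and sketching is non-interactive local privacy. For identically distributed records, local privacy is polynomially equivalent to statistical queries [3], whose complexity was characterized by Feldman [4]. Exponential gains from interaction are known [3, 5, 6], but the protocols behind them rely on representative arrivals. Theorem 5.2 shows that the statistical query characterization does not carry over to our setting.

For sketches, the approximate $\gamma_2$ norm characterizes linear queries [7] and agnostic learning [8], and governs pairwise statistics [9]. The sketching half of Theorem 4.5 is essentially known from these works in degrees one and two.

The closest structural results concern space rather than privacy. Feldman et al. [10] showed that streaming algorithms for exactly computed total symmetric functions can be made mergeable. We borrow their idea of moving a block to the front of the stream and replacing it by an indistinguishable one. Li, Nguyen and Woodruff [11] showed that turnstile algorithms can be made linear sketches. Their proof depends on deletions, which we do not have.

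Lemma 4.1 adapts the hybrid argument of Cheu and Ullman [12] and the divergence bound of Duchi, Jordan and Wainwright [13]. Our randomizer is a variant of the one in [13]. The duality between brackets and indistinguishability is familiar from [14, 15], and the weighting scheme of Section 3 follows online minimax optimization [16]. Brackets for halfspaces appear in [17]. The Fourier estimate in Section 5 follows the discrepancy bounds of [18, 19].

## 2 Definitions

The universe $X$ is finite, with $|X|\ge2$. We write $\Delta$ for the distributions on $X$, and identify a record with its point mass. For a scalar or vector function $g$ on $X$ and a signed measure $\nu$, let $g(\nu)=\sum_x\nu(x)g(x)$. Throughout, $0<\varepsilon\le1$, and $C,c$ denote positive absolute constants.

**Algorithms and Intrusions.** An algorithm of length $n$ starts in a random state $S_0$. In one atomic step it reads $x_t$ and draws $S_t$ from a distribution that depends on $t$, $S_{t-1}$ and $x_t$. Its output is a randomized function of $S_n$. State spaces are countable. A random variable is *$(\varepsilon,\delta)$-private* if changing one record raises the probability $p$ of any event to at most $e^\varepsilon p+\delta$.

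**Definition 2.1.** An algorithm is

- *pan-private against one intrusion* if each $S_t$, taken alone, is $(\varepsilon,1/8n)$-private;
- *pan-private against continual intrusions* if $(S_0,\dots,S_n)$ is $(\varepsilon,0)$-private;
- a *sketch* if $S_0$ is a public random string, and step $t$ appends a message whose distribution depends only on $(S_0,t,x_t)$ and is $(\varepsilon,0)$-private for every value of $S_0$.

Here $1/8n$ means $1/(8n)$. Each class is contained in the one before. The first does not require the state and output to be jointly private, as [1] does, which only strengthens our lower bounds.

**Definition 2.2.** An algorithm is *$\alpha$-accurate* for a statistic $F$ if the following holds for all $D_1,\dots,D_n\in\Delta$. When the records $x_t\sim D_t$ are independent, the output is within distance $\alpha$ of $F(\frac1n\sum_tD_t)$ with probability at least $9/10$.

This is the guarantee needed to estimate $F$ on an arbitrarily long stream by reading one random record from each of $n$ equal segments. It excludes quantities that depend on the sample size, such as the fraction of records that are distinct.

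**Brackets.** A *query* is a function $\varphi:X\to[-1,1]$. For a set $\Phi$ of queries, let $\|\nu\|_\Phi=\sup_{\varphi\in\Phi}|\varphi(\nu)|$.

**Definition 2.3.** A *bracketing* $\mathcal B$ of norm $B$ for a finite set $\Phi$ consists of a map $u$ from $X$ into a Euclidean unit ball and, for each $\varphi\in\Phi$, two functions

$$\varphi^\pm(x)=c_\varphi^\pm+\langle w_\varphi^\pm,u(x)\rangle,\qquad \|w_\varphi^\pm\|\le B,$$

such that $\varphi^-\le\varphi\le\varphi^+$ everywhere on $X$. Write $\mathrm{gap}_{\mathcal B}(\varphi,\mu)=\varphi^+(\mu)-\varphi^-(\mu)$. The *width* of $\mathcal B$ at $\mu$ is $\max_\varphi\mathrm{gap}_{\mathcal B}(\varphi,\mu)$. With $\mathcal B$ ranging over bracketings of norm $B$, define

$$\omega_\Phi(B)=\sup_{\mu}\min_{\mathcal B}\mathrm{width}(\mathcal B,\mu),\qquad \omega^\infty_\Phi(B)=\min_{\mathcal B}\sup_{\mu}\mathrm{width}(\mathcal B,\mu).$$

We may always take $u$ to have dimension $|X|$, so the minima exist by compactness.

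**Definition 2.4.** The pair $(\Phi,\theta)$ *determines $F$ to within $\alpha$* if $\|D-D'\|_\Phi\le\theta$ implies $\mathrm{dist}(F(D),F(D'))\le\alpha$. The *cost* of $F$ is

$$\kappa_F(\alpha)=\inf\ (B/\theta)^2\ln(2|\Phi|).$$

The infimum is over finite nonempty $\Phi$ and $B,\theta>0$ such that $(\Phi,\theta)$ determines $F$ to within $\alpha$ and $\omega_\Phi(B)\le\theta/2$. Using $\omega^\infty_\Phi$ instead defines $\kappa^\infty_F(\alpha)$.

## 3 Estimating Linear Queries in Any Order

If we knew the distribution of the stream, we would use a bracketing that is narrow for it. But the records seen so far say nothing about those to come. The useful fact is that brackets are *valid* on every record, whichever distribution they were designed for. We can therefore change the bracketing at every step and keep an upper and a lower counter for each query. The counters enclose the truth up to noise, and it remains only to keep them close together.

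Fix $\Phi$ and $B>0$, and let $\omega=\omega_\Phi(B)$ and $s=3/\varepsilon$. Call a bracketing of norm $B$ *normalized* if $|\mathrm{gap}(\varphi,x)-\omega|\le4B$ for all $\varphi$ and $x$.

**Claim 3.1.** *For every distribution $p$ on $\Phi$ there is a finitely supported distribution $\pi_p$ on normalized bracketings such that, for every $x\in X$,*

$$\mathbb E_{\varphi\sim p,\ \mathcal B\sim\pi_p}\ \mathrm{gap}_{\mathcal B}(\varphi,x)\le\omega.$$

*Proof.* Given $\mu$, take a bracketing of width at most $\omega$ at $\mu$. Add a constant to each $\varphi^+$ so that its gap at $\mu$ is exactly $\omega$. The result is normalized, since $|\langle w^+_\varphi-w^-_\varphi,u(x)-u(\mu)\rangle|\le4B$.

Let $G\subset\mathbb R^X$ be the convex hull of the functions $x\mapsto\mathbb E_{\varphi\sim p}\,\mathrm{gap}_{\mathcal B}(\varphi,x)$, over normalized $\mathcal B$. This set is compact, and for each $\mu$ it contains a $g$ with $g(\mu)\le\omega$. By the minimax theorem, it contains a $g$ with $g(x)\le\omega$ for all $x$. □

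**Claim 3.2.** *For every map $u$ into the unit ball there is an $(\varepsilon,0)$-private randomizer, with finitely many outputs, whose output $z$ on $x\sim D$ satisfies $\mathbb Ez=u(D)$ and*

$$\mathbb E\exp\big(\zeta\langle w,z-u(D)\rangle\big)\le\exp\big(2\zeta^2s^2\|w\|^2\big)\quad\text{for all }\zeta,w.$$

*Proof.* Add a coordinate so that every $u(y)$ is a unit vector. Draw a standard Gaussian vector $g$, and let $h(y)=\mathrm{sign}\langle g,u(y)\rangle$ for $y\in X$. Let $b=h(x)$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and $b=-h(x)$ otherwise. Output $z=s_0\,b\,\mathbb E[g\mid h]$, where $s_0=\sqrt{\pi/2}/\tanh(\varepsilon/2)\le s$.

Only $b$ depends on $x$, which gives privacy. The identity $\mathbb E[h(x)g]=\sqrt{2/\pi}\,u(x)$ gives the mean. For $Y=\langle w,z\rangle$, symmetrization and Jensen's inequality give

$$\mathbb Ee^{\zeta(Y-\mathbb EY)}\le\mathbb E\cosh(2\zeta Y)\le\mathbb E\cosh(2\zeta s_0\langle w,g\rangle)=e^{2\zeta^2s_0^2\|w\|^2}.\qquad\square$$

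> **Bracketing Estimator** $(\Phi,B,\varepsilon,\beta,n)$
>
> **Init.** Let $\Lambda=\ln(8|\Phi|/\beta)$ and $\eta=\sqrt{\Lambda/n}/(4sB)$. Set $U(\varphi)=L(\varphi)=0$ for all $\varphi\in\Phi$.
>
> **Processing.** On record $x_t$:
> 1. Let $p(\varphi)\propto\exp(\eta(U(\varphi)-L(\varphi)))$, and draw $\mathcal B_t\sim\pi_p$.
> 2. Apply Claim 3.2, with the map $u_t$ of $\mathcal B_t$, to $x_t$. Call the result $z_t$.
> 3. For every $\varphi$, add $c^+_\varphi+\langle w^+_\varphi,z_t\rangle$ to $U(\varphi)$, and add $c^-_\varphi+\langle w^-_\varphi,z_t\rangle$ to $L(\varphi)$.
>
> **Output.** Estimate each $\varphi$ by $(U(\varphi)+L(\varphi))/(2n)$.

Figure 1: Bracketing Estimator

**Theorem 3.3.** *The estimator of Figure 1 is pan-private against continual intrusions. Let $x_t\sim D_t$, where $D_t$ may be chosen after seeing $S_0,\dots,S_{t-1}$, and let $\bar D=\frac1n\sum_tD_t$. With probability at least $1-\beta$, every $\varphi(\bar D)$ is estimated to within*

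$$\frac{\omega_\Phi(B)}2+\frac{21B}{\varepsilon}\sqrt{\frac{\Lambda}{n}}.$$

*A sketch achieves the same bound with $\omega^\infty_\Phi$ in place of $\omega_\Phi$.*

*Proof.* **Privacy.** The states are a function of the list $(\mathcal B_t,z_t)_{t\le n}$. The probability of this list is a product in which $x_t$ enters only one factor, and changing $x_t$ changes that factor by at most $e^\varepsilon$.

**Utility.** We first bound $U-L$. Let $W=\sum_\varphi\exp(\eta(U(\varphi)-L(\varphi)))$, and condition on the past before step $t$. The step adds to $U(\varphi)-L(\varphi)$ the quantity

$$\mathrm{gap}_{\mathcal B_t}(\varphi,D_t)+\langle w^+_\varphi-w^-_\varphi,\ z_t-u_t(D_t)\rangle.$$

Given $\mathcal B_t$, Claim 3.2 bounds the moment generating function of the second term at $\eta$ by $\exp(8\eta^2s^2B^2)$. For $\varphi\sim p$ and $\mathcal B_t\sim\pi_p$, the first term has mean at most $\omega$ and lies in an interval of length $8B$. By Hoeffding's lemma, its moment generating function is at most $\exp(\eta\omega+8\eta^2B^2)$.

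So in expectation each step multiplies $W$ by at most $\exp(\eta\omega+16\eta^2s^2B^2)$. By Markov's inequality, with probability at least $1-\beta/2$, every $\varphi$ ends with

$$U(\varphi)-L(\varphi)\le n\omega+16\eta s^2B^2n+\Lambda/\eta=n\omega+8sB\sqrt{\Lambda n}.$$

Next, $U(\varphi)$ equals $\sum_t\varphi_t^+(D_t)$ plus a martingale, where $\varphi^+_t$ is the upper bracket in $\mathcal B_t$. The analogous statement holds for $L(\varphi)$. By Claim 3.2 and a union bound, with probability at least $1-\beta/2$ all $2|\Phi|$ martingales end within $\rho=sB\sqrt{8\Lambda n}$ of zero. Since the brackets are valid,

$$L(\varphi)-\rho\le n\varphi(\bar D)\le U(\varphi)+\rho.$$

The error of the midpoint is therefore at most $\omega/2+(4+\sqrt8)sB\sqrt{\Lambda/n}$.

For the sketch, fix a bracketing attaining $\omega=\omega^\infty_\Phi(B)$, and raise each $\varphi^+$ until its largest gap is $\omega$. This one bracketing serves as $\pi_p$ for every $p$, and participant $t$ publishes $z_t$. □

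**Corollary 3.4.** *For every $n>C\kappa_F(\alpha)/\varepsilon^2$ there is an $\alpha$-accurate algorithm for $F$ that is pan-private against continual intrusions. For every $n>C\kappa^\infty_F(\alpha)/\varepsilon^2$ there is an $\alpha$-accurate sketch.*

*Proof.* Take $\Phi,\theta,B$ nearly attaining the cost, and estimate all queries to within $\theta/2$ by Theorem 3.3. Output $F(D')$ for any $D'\in\Delta$ that agrees with the estimates to within $\theta/2$. When the estimates are correct, such a $D'$ exists and $\|D'-\bar D\|_\Phi\le\theta$. □

## 4 Lower Bounds

We now extract brackets from an arbitrary algorithm. Near any fixed distribution, what the state can distinguish is controlled by a Euclidean norm.

**Lemma 4.1.** *Consider an algorithm of length $n$. Let $r=1/(4\varepsilon n)$ if it is pan-private against one intrusion, and $r=1/(4\varepsilon\sqrt n)$ if it is pan-private against continual intrusions. For every $\mu\in\Delta$ there is a map $u$ from $X$ into a unit ball such that every $Q\in\Delta$ with $\|u(Q)-u(\mu)\|\le r$ satisfies the following.*

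*(i) For each $b\le n$, the laws of $S_b$ on i.i.d. records from $Q$ and from $\mu$ have statistical distance at most $3/4$.*

*(ii) If the algorithm is $\alpha$-accurate for $F$, then for all $R\in\Delta$ and $\lambda\in\{0,\frac1n,\dots,1\}$,*

$$\mathrm{dist}\big(F(\lambda Q+(1-\lambda)R),\ F(\lambda\mu+(1-\lambda)R)\big)\le2\alpha.$$

*For a sketch, the same $u$ serves for every $\mu$.*

*Proof.* In each case we define vectors $v_t(x)$ of norm at most $e^\varepsilon-1\le2\varepsilon$, and put $u=(v_1,\dots,v_n)/(2\varepsilon\sqrt n)$.

**One intrusion.** Let $\delta=1/(8n)$. Let $\Gamma_t^x$ be the law of $S_t$ when the first $t-1$ records are drawn from $\mu$ and $x_t=x$. We extend superscripts linearly to distributions. By averaging, $\Gamma_t^x$ and $\Gamma_t^\mu$ satisfy the $(\varepsilon,\delta)$ inequality in both directions.

Define $v_t(x)\in L^2(\Gamma_t^\mu)$ by letting $1+v_t(x)$ be the ratio $\Gamma_t^x/\Gamma_t^\mu$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $\|\Gamma_t^x-(1+v_t(x))\Gamma_t^\mu\|_1\le2\delta$. Hence the statistical distance between $\Gamma_t^Q$ and $\Gamma_t^\mu$ is at most $2\delta+\frac12\|v_t(Q)-v_t(\mu)\|$.

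Consider the hybrid stream whose first $t$ records come from $\mu$ and whose remaining records come from $Q$. Hybrids $t-1$ and $t$ apply the same process to $\Gamma_t^Q$ and $\Gamma_t^\mu$. Summing over $t$ and using Cauchy–Schwarz, the distance in (i) is at most $2n\delta+\varepsilon nr=1/2$.

**Continual intrusions.** Fix $x_0\in X$. Given a possible history $H=(S_0,\dots,S_{t-1})$, let $K_t^x$ be the law of $S_t$ on record $x$. Privacy gives $K_t^x\le e^\varepsilon K_t^{x'}$ for all $x,x'$. Put $v_t(x)=K_t^x/K_t^{x_0}-1$. We view this in $L^2$ of the law in which $H$ is generated by records from $\mu$ and then $S_t\sim K_t^{x_0}$.

By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence of the state sequence under $\mu$ from that under $Q$ is at most

$$\sum_t\mathbb E_H\sum_\sigma\frac{(K_t^\mu(\sigma)-K_t^Q(\sigma))^2}{K_t^Q(\sigma)}\le e^\varepsilon\sum_t\|v_t(Q)-v_t(\mu)\|^2\le4e\,\varepsilon^2nr^2=e/4.$$

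Pinsker's inequality gives (i). For a sketch, $v_t(x)$ is a function of $S_0$ and the new message alone, and their joint law does not involve $\mu$.

**Part (ii).** Draw the first $\lambda n$ records from $Q$, or from $\mu$, and the rest from $R$. By (i), the two output distributions have distance at most $3/4$. Each gives mass at least $9/10$ to the ball of radius $\alpha$ around its target, so the two balls intersect. □

**Lemma 4.2.** *Let $\mathcal M$ be a single distribution or all of $\Delta$, and let $u$ map $X$ into a unit ball. Suppose that for all $Q\in\Delta$ and $\mu\in\mathcal M$,*

$$\|u(Q)-u(\mu)\|\le r\ \Longrightarrow\ \|Q-\mu\|_\Phi\le a.$$

*Then $\Phi$ has a bracketing of norm $a/r$ whose width is at most $2a$ at every $\mu\in\mathcal M$.*

*Proof.* Fix $\varphi\in\Phi$. Moving $Q$ towards $\mu$ until the hypothesis applies shows that $\varphi(Q-\mu)\le a+(a/r)\|u(Q-\mu)\|$ for all $Q\in\Delta$ and $\mu\in\mathcal M$. Thus

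$$\max_{(Q,\mu)}\ \min_{\|w\|\le a/r}\ \big[\varphi(Q-\mu)-\langle w,u(Q-\mu)\rangle\big]\le a.$$

By the minimax theorem, one $w$ works for all $(Q,\mu)$. So $g=\varphi-\langle w,u\rangle$ satisfies $\max_xg(x)-g(\mu)\le a$ for all $\mu\in\mathcal M$. The function $\varphi^+=\langle w,u\rangle+\max_xg(x)$ then lies above $\varphi$, and $\varphi^+(\mu)-\varphi(\mu)\le a$. The same argument for $-\varphi$ gives $\varphi^-$. □

### 4.1 Linearization

Call two distributions interchangeable if a small block of one can replace a small block of the other, in any context, with almost no effect on $F$. An algorithm that cannot tell two blocks apart at the start of the stream certifies that they are interchangeable, because it cannot know what will follow.

The queries we want are those that nearly agree on all interchangeable pairs. The difficulty is to show that these queries determine $F$. Duality expresses a difference that they cannot see as an average of interchanges, but those interchanges may remove mass that is not present. We supply the mass from a small reservoir, which we use many times over.

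**Theorem 4.3.** *Suppose that for every $\alpha\in(0,1]$ and every $n\ge N(\alpha)$, where $N(\alpha)$ is a positive integer, $F$ has an $\alpha$-accurate algorithm of length $n$ that is pan-private against one intrusion with $\varepsilon=1$. Given $\alpha$, put*

$$n_1=N(\alpha),\qquad\alpha_2=\frac{\alpha}{384n_1},\qquad n_2=N(\alpha_2),\qquad\alpha_3=\frac{\alpha_2}{n_2},$$

*and let $n_3$ be the least multiple of $n_2$ that is at least $N(\alpha_3)$. Then*

$$\kappa_F(5\alpha)\le9\,n_3^4\ln|X|.$$

*If the algorithms are sketches, the same bound holds for $\kappa_F^\infty(5\alpha)$.*

*Proof.* Let $A_1,A_2,A_3$ be algorithms of lengths $n_1,n_2,n_3$ and accuracies $\alpha,\alpha_2,\alpha_3$. Put $\lambda=1/n_2$ and $\tau=1/(4n_1)$. Let $\mathcal N\subset\Delta\times\Delta$ be the set of *interchangeable* pairs, namely the $(Q,Q')$ such that

$$\mathrm{dist}\big(F(\lambda Q+(1-\lambda)R),\ F(\lambda Q'+(1-\lambda)R)\big)\le2\alpha_3\quad\text{for all }R\in\Delta.$$

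This set is symmetric and contains every pair $(Q,Q)$.

**Step 1: Averages of interchanges.** We claim that

$$(P,P')\in\mathrm{conv}\,\mathcal N\ \Longrightarrow\ \mathrm{dist}(F(P),F(P'))\le6\alpha_2.\tag{1}$$

Write $(P,P')$ as the mean of a finitely supported random pair in $\mathcal N$. Draw $n_2$ independent copies $(Q_t,Q'_t)$, and let $(\hat P,\hat P')$ be their average. Run $A_2$ on records $x_t\sim Q_t$.

Conditioned on the pairs, the output is within $\alpha_2$ of $F(\hat P)$ with probability at least $9/10$. Unconditionally the records are i.i.d. from $P$, so the output is also within $\alpha_2$ of $F(P)$ with probability at least $9/10$. Hence $\mathrm{dist}(F(\hat P),F(P))\le2\alpha_2$ with probability at least $4/5$. The same holds for $\hat P'$ and $P'$. Fix pairs for which both bounds hold.

Now pass from $\hat P$ to $\hat P'$ by replacing $Q_t$ with $Q_t'$, one index at a time. Each replaced block has weight $\lambda$, so each replacement moves $F$ by at most $2\alpha_3$. The total is $2\alpha_2$, which proves (1).

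**Step 2: The reservoir.** Suppose that $D,D'\in\Delta$ satisfy

$$D-D'=16(P-P')+\tau(E-E'),\qquad(P,P')\in\mathrm{conv}\,\mathcal N,\quad E,E'\in\Delta.\tag{2}$$

We claim that $\mathrm{dist}(F(D),F(D'))\le5\alpha$. Let $J=64n_1$, so that $16/J=\tau$. For $0\le j\le J$ define

$$T_j=\Big(1-\frac jJ\Big)(D+\tau E')+\frac jJ(D'+\tau E),\qquad M_j=\frac{T_j+\tau P}{1+2\tau}.$$

Each $T_j$ is a nonnegative measure of mass $1+\tau$, so $M_j\in\Delta$. By (2), $T_{j+1}-T_j=\tau(P'-P)$. Therefore

$$M_{j+1}=\frac{T_j+\tau P'}{1+2\tau}.$$

Thus $(M_j,M_{j+1})$ is a convex combination of $(P,P')$ and a pair with equal entries, so it lies in $\mathrm{conv}\,\mathcal N$. By (1), $\mathrm{dist}(F(M_0),F(M_J))\le6J\alpha_2=\alpha$.

The statistical distance between $M_0$ and $D$ is at most $2\tau=1/(2n_1)$. The outputs of $A_1$ on i.i.d. records from these two distributions are therefore at distance at most $1/2$. As in Lemma 4.1(ii), $\mathrm{dist}(F(M_0),F(D))\le2\alpha$. The same holds for $M_J$ and $D'$, and the claim follows.

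**Step 3: The queries.** Put $a=\tau/16$, and define the compact set

$$\Psi=\{\varphi:X\to[-1,1]\ :\ |\varphi(Q)-\varphi(Q')|\le a\text{ for all }(Q,Q')\in\mathcal N\}.$$

We claim that

$$\|D-D'\|_\Psi<\tau\ \Longrightarrow\ \mathrm{dist}(F(D),F(D'))\le5\alpha.\tag{3}$$

Consider the convex set of vectors $16(P-P')+\nu$ with $(P,P')\in\mathrm{conv}\,\mathcal N$ and $\|\nu\|_1\le\tau$. If $D-D'$ lies outside it, separation gives a nonzero $\varphi\in\mathbb R^X$ with

$$\varphi(D-D')\ge16\sup_{(Q,Q')\in\mathcal N}\varphi(Q-Q')+\tau\|\varphi\|_\infty.$$

The first term on the right is nonnegative and the second is positive. Scale $\varphi$ so that they sum to $\tau$. Since $\mathcal N$ is symmetric, $\varphi\in\Psi$, and so $\|D-D'\|_\Psi\ge\tau$.

Under the hypothesis of (3), therefore, $D-D'=16(P-P')+\nu$ for some $P,P',\nu$ as above. The entries of $\nu$ sum to zero and $\|\nu\|_1\le\tau$, so $\nu=\tau(E-E')$ for some $E,E'\in\Delta$. Step 2 now gives (3).

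**Step 4: Brackets and a finite subfamily.** Put $r=1/(4n_3)$. Since $\lambda n_3$ is an integer, Lemma 4.1(ii) applies to $A_3$. It gives, for each $\mu$, a map $u$ such that

$$\|u(Q)-u(\mu)\|\le r\ \Longrightarrow\ (Q,\mu)\in\mathcal N\ \Longrightarrow\ \|Q-\mu\|_\Psi\le a.\tag{4}$$

Let $k=1/r^2=16n_3^2$. The empirical distribution $\hat\mu$ of $k$ independent draws from $\mu$ has $\mathbb E\|u(\hat\mu)-u(\mu)\|^2\le1/k$. By (4), every $\mu$ is thus within $a$, in $\|\cdot\|_\Psi$, of some $k$-point empirical distribution.

For each pair of $k$-point empirical distributions, choose a query in $\Psi$ on which they differ most. Let $\Phi$ be the set of chosen queries, so that $|\Phi|\le|X|^{2k}$. For any $D,D'$ with empirical approximations $\hat D,\hat D'$,

$$\|D-D'\|_\Psi\le\|\hat D-\hat D'\|_\Psi+2a=\|\hat D-\hat D'\|_\Phi+2a\le\|D-D'\|_\Phi+4a.$$

Take $\theta=\tau/2$. Since $\theta+4a<\tau$, (3) shows that $(\Phi,\theta)$ determines $F$ to within $5\alpha$. By (4) and Lemma 4.2, with $B=a/r$ we have $\omega_\Phi(B)\le2a\le\theta/2$. Finally $B/\theta=n_3/2$, so

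$$\kappa_F(5\alpha)\le\frac{n_3^2}4\ln\big(2|X|^{32n_3^2}\big)\le9n_3^4\ln|X|.$$

If $A_3$ is a sketch, then $u$ does not depend on $\mu$, and Lemma 4.2 with $\mathcal M=\Delta$ bounds $\omega^\infty_\Phi(B)$. □

Consider statistics $F_m$ on universes of size at most $2^m$. Call the family *tractable* in a model if, with $\varepsilon=1$, it has $\alpha$-accurate algorithms for all $\alpha\in(0,1]$ and all $n\ge\mathrm{poly}(m/\alpha)$. If $N$ is polynomially bounded then so is $n_3$. Theorem 4.3 and Corollary 3.4 therefore give the characterization.

**Corollary 4.4.** *The following are equivalent:*

1. *$(F_m)$ is tractable against one intrusion.*
2. *$(F_m)$ is tractable against continual intrusions.*
3. *$\kappa_{F_m}(\alpha)\le\mathrm{poly}(m/\alpha)$ for all $\alpha\in(0,1]$.*

*The family is tractable by sketches if and only if $\kappa^\infty_{F_m}(\alpha)\le\mathrm{poly}(m/\alpha)$ for all $\alpha\in(0,1]$.*

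**Remark 4.1.** Estimates of linear queries can be averaged. Suppose the records are divided arbitrarily among $\ell$ curators, each of whom receives more than $C\kappa_F(\alpha)\ln(2\ell)/\varepsilon^2$ of them. Each curator can run Figure 1 alone, with $\beta=1/(10\ell)$. The weighted average of their outputs then yields $F$ of the combined data to within $\alpha$. So a tractable statistic never needs interaction between large groups of participants, although it may need interaction within a group.

### 4.2 Polynomial Statistics

For polynomials the queries can be written down, and a single algorithm suffices for the lower bound. Let $\mathcal K$ be a finite set of symmetric kernels $k:X^d\to[-1,1]$, extended multilinearly to measures. Let $F(D)=(k(D,\dots,D))_{k\in\mathcal K}$, with the maximum norm. Let $\Phi$ be the set of *sections* $k(\cdot,y_2,\dots,y_d)$, so that $|\Phi|\le|\mathcal K||X|^{d-1}$. Put

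$$e_n=\inf_{B>0}\Big\{\omega_\Phi(B)+\frac{B}{\varepsilon\sqrt n}\Big\}.$$

**Theorem 4.5.** *Let $n\ge d$, and let $\alpha^*$ be the infimum of the accuracies achievable for $F$ at length $n$ against continual intrusions. Then*

$$c_d\,e_n\le\alpha^*\le Cd\sqrt{\ln(2|\Phi|)}\ e_n,$$

*where $c_d>0$ depends only on $d$. The same holds for sketches with $\omega^\infty_\Phi$ in place of $\omega_\Phi$.*

*Proof.* Changing one argument at a time shows that $\|F(D)-F(D')\|_\infty\le d\|D-D'\|_\Phi$. The upper bound then follows from Theorem 3.3, as in Corollary 3.4.

For the lower bound, take an $\alpha$-accurate algorithm and a distribution $\mu$. Let $u$ and $r=1/(4\varepsilon\sqrt n)$ be as in Lemma 4.1, and suppose $\|u(Q)-u(\mu)\|\le r$. For $k\in\mathcal K$ and $R\in\Delta$, let $p(\lambda)$ be the $k$-th coordinate of

$$F(\lambda Q+(1-\lambda)R)-F(\lambda\mu+(1-\lambda)R).$$

This is a polynomial of degree at most $d$. By Lemma 4.1(ii), $|p|\le2\alpha$ at the points $\lfloor jn/d\rfloor/n$ for $0\le j\le d$. These points are at least $1/(2d)$ apart, so Lagrange interpolation gives $|p'(0)|=O_d(\alpha)$. But $p'(0)=d\,k(Q-\mu,R,\dots,R)$.

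For $I\subseteq\{2,\dots,d\}$, let $\sigma_I$ be the sum of the point masses at $y_i$ for $i\in I$. It is $|I|$ times a distribution. The polarization identity

$$(d-1)!\ k(Q-\mu,y_2,\dots,y_d)=\sum_I(-1)^{d-1-|I|}\,k(Q-\mu,\sigma_I,\dots,\sigma_I)$$

therefore gives $\|Q-\mu\|_\Phi\le a$, for some $a=O_d(\alpha)$ that does not depend on $\mu$. By Lemma 4.2, $\omega_\Phi(4a\varepsilon\sqrt n)\le2a$, so $e_n\le6a$. For a sketch, apply Lemma 4.2 with $\mathcal M=\Delta$. □

## 5 Streaming vs. Sketching

We now show that the order of the quantifiers in Definition 2.3 matters. Let $X=[M]^2\times\{0,1\}$ with $M\ge4$. Let $F(D)$ be the least probability with which the indicator of a halfplane mislabels a record drawn from $D$. Applied to the empirical distribution, $F$ is a total, real-valued, symmetric function on $X^n$.

**Theorem 5.1.** *For $\alpha\in(0,1]$ and $n\ge C\log M/(\varepsilon^2\alpha^4)$, the statistic $F$ has an $\alpha$-accurate algorithm that is pan-private against continual intrusions. For $C\le n\le c\sqrt M/\varepsilon^2$, no sketch estimates $F$ to within $1/5$, with probability $9/10$, on every fixed input in $X^n$.*

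The proof uses two published results.

- **Weighted cuttings** [20, 21]. Given finitely many lines with weights summing to one, and $\ell\ge1$, the plane can be covered by $O(\ell^2)$ possibly unbounded triangles such that the lines meeting the interior of any one triangle have total weight at most $1/\ell$.
- **The large sieve** [22]. Write $e(t)=e^{2\pi it}$. If the reals $t_j$ are $\gamma$-separated modulo one, the matrix $(e(t_jx))_{j,\,x\in[q]}$ has squared operator norm at most $q+1/\gamma$.

*Proof of Theorem 5.1.* **The streaming algorithm.** Let $\Phi$ consist of the indicators of the events "this halfplane mislabels the record". Then $\ln|\Phi|=O(\log M)$, and $(\Phi,\alpha)$ determines $F$ to within $\alpha$. By Corollary 3.4, it suffices to show that $\omega_\Phi(B)\le\alpha/2$ for some $B=O(1/\alpha)$.

Fix $\mu$. Associate with each grid point $(x,y)$ the line $\{(a,b):y=ax+b\}$, weighted by the mass of the point under $\mu$. Take a cutting with $\ell=2/\alpha$.

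On the grid, each halfplane agrees with $\{y>ax+b\}$, or with its complement, for all $(a,b)$ in a nonempty open set. This set meets the interior of some triangle. Bracket the query below by the indicator of the records mislabelled for *every* $(a,b)$ in that interior. Bracket it above by the indicator of those mislabelled for *some* such $(a,b)$.

The two brackets differ only on points whose lines meet the interior, so the gap at $\mu$ is at most $\alpha/2$. In all, $K=O(\ell^2)$ indicator functions are used. Let $u$ be the vector of their values divided by $\sqrt K$. This gives a bracketing of norm $\sqrt K=O(1/\alpha)$.

**Impossibility for sketches.** Let $q=\lfloor\sqrt M/2\rfloor$. For $a\in[q]$ and $q<b\le q+q^2$, define $D_{a,b}$ as follows. Choose $x,j\in[q]$ and a sign $\sigma$ uniformly. Take the point $(x,ax+b+\sigma j)$, which lies in $[q]\times[4q^2]$, and give it label $1$ exactly when $\sigma=1$. Define $D'_{a,b}$ in the same way, but with an independent uniform label.

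Let $u$ be the map that Lemma 4.1 provides for a given sketch. Put $v(x,y)=u((x,y),1)-u((x,y),0)$ on $[q]\times[4q^2]$, and $v=0$ elsewhere. Let $\psi(j)=\mathrm{sign}(j)/q$ for $1\le|j|\le q$, and $\psi=0$ elsewhere. Then

$$u(D_{a,b})-u(D'_{a,b})=\frac{(Tv)(a,b)}{4q},\qquad(Tv)(a,b)=\sum_{x\in[q]}\sum_{y\in\mathbb Z}\psi(y-ax-b)\,v(x,y).$$

We claim that $\|T\|^2=O(q)$ on $\ell^2([q]\times\mathbb Z)$. Take Fourier transforms in $y$ and $b$. At frequency $\xi$, with $0<|\xi|\le1/2$, the operator $T$ becomes the $q\times q$ matrix $\hat\psi(\xi)\,(e(-\xi ax))_{a,x}$. With $\rho=q|\xi|$,

$$|\hat\psi(\xi)|=\frac2q\Big|\sum_{j=1}^q\sin(2\pi\xi j)\Big|\le\min\{4\pi\rho,\ 1/\rho\}.$$

Split the values of $a$ into at most $1+2\rho$ intervals, each of diameter at most $1/(2|\xi|)$. Within an interval, the numbers $\xi a$ are $|\xi|$-separated modulo one. By the large sieve, the squared norm at frequency $\xi$ is at most

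$$\min\{4\pi\rho,1/\rho\}^2\,(1+2\rho)\,q\,(1+1/\rho)=O(q).$$

This proves the claim.

Now $\sum_{x,y}\|v(x,y)\|^2\le16q^3$, and there are $q^3$ choices of $(a,b)$. So some choice has $\|u(D_{a,b})-u(D'_{a,b})\|^2=O(1/q)$. If $n\le c\sqrt M/\varepsilon^2$, Lemma 4.1(i) shows that the outputs on i.i.d. records from these two distributions have statistical distance at most $3/4$.

Every sample from $D_{a,b}$ has $F=0$. In a sample from $D'_{a,b}$ the labels are independent of the points, and halfplanes induce only $O(n^2)$ labelings. By Hoeffding's inequality, $F>2/5$ on such a sample with probability at least $0.99$ once $n\ge C$. An accurate sketch would therefore output a value at most $1/5$ with probability at least $0.9$ in the first case, and at most $0.11$ in the second. These differ by more than $3/4$, a contradiction. □

**The Price of Adversarial Order.** Our last example symmetrizes the inner product counter of [1], and is close in spirit to masked parity [3]. Let $X=\{\mathrm{key},\mathrm{data}\}\times\{0,1\}^m$, and define the cubic polynomial

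$$G(D)=\sum_{v,z}D(\mathrm{key},v)^2\,D(\mathrm{data},z)\,(-1)^{\langle v,z\rangle}.$$

**Theorem 5.2.** *If the records are i.i.d., then $O(m/(\varepsilon\alpha)^2)$ of them suffice to estimate $G$ to within $\alpha$, with probability $9/10$, against continual intrusions. Every $\frac1{20}$-accurate algorithm of length $n\ge2$ that is pan-private against one intrusion has $n=\Omega(2^{m/2}/\varepsilon)$.*

*Proof.* Let $\tau=\alpha/4$ and $p_v=D(\mathrm{key},v)$. Point queries have brackets of norm one and width zero, obtained by letting $u(x)$ be the basis vector indexed by $x$. By Theorem 3.3, the first half of the stream yields estimates $\hat p_v$ that are all within $\tau$ of $p_v$.

Put $w_v=\hat p_v^2$ if $\hat p_v\ge2\tau$, and $w_v=0$ otherwise. In both cases $|w_v-p_v^2|\le3\tau p_v$. Consider the query that is zero on keys and equals $\sum_vw_v(-1)^{\langle v,z\rangle}$, clipped to $[-1,1]$, on $(\mathrm{data},z)$. Its mean is within $3\tau$ of $G(D)$. The second half of the stream estimates this mean to within $\tau$.

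For the lower bound, let $\mu$ be uniform on the data records, and take $u$ from Lemma 4.1. For $v\ne0$, let $Q_v$ be uniform on the data records with $\langle v,z\rangle$ even. Then $u(Q_v)-u(\mu)$ is the Fourier coefficient of $z\mapsto u(\mathrm{data},z)$ at $v$. By Parseval's identity, some $v\neq0$ has $\|u(Q_v)-u(\mu)\|\le(2^m-1)^{-1/2}$.

Let $R$ be the point mass at $(\mathrm{key},v)$, and let $\lambda=\lfloor n/2\rfloor/n\in[1/3,1/2]$. The two values of $G$ compared in Lemma 4.1(ii) are $\lambda(1-\lambda)^2\ge1/8$ and $0$. They differ by more than $2/20$, so $1/(4\varepsilon n)<(2^m-1)^{-1/2}$. □
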